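\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{observation}[theorem]{Observation}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\upd}{\mathsf{upd}}
\newcommand{\pred}{\mathsf{pred}}
\newcommand{\bit}{\mathsf{bit}}
\newcommand{\mask}{\mathsf{mask}}
\newcommand{\Row}{\mathsf{Row}}
\newcommand{\Col}{\mathsf{Col}}
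\newcommand{\push}{\mathsf{push}}
\newcommand{\pop}{\mathsf{pop}}
\newcommand{\stay}{\mathsf{stay}}

\title{One-Dimensional Recurrent Convolutions Learn\\ Streaming Algorithms with Optimal Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A randomly initialized recurrent convolutional network, trained by SGD, can learn as well as any succinct algorithm. The known construction, due to Goel, Kakade, Kalai and Zhang, copies the entire training set into its weights and matches an $s$-state learner with probability $s^{-O(s^2)}$. What does such a guarantee have to cost? We show that a single one-dimensional ReLU convolution, applied recurrently, needs only one four-bit weight for each bit of the \emph{learner's memory}, however many examples it sees. Each SGD step carries out exactly one update of the learner. The success probability rises to $s^{-O(s)}$, the filter may be drawn from a standard Gaussian, and all parameters share one learning rate. With an integer initialization, six bits suffice for every weight, activation and parameter gradient. A variant with a filter of fixed size succeeds with probability $s^{-(8+o(1))s}$ for two-tape, three-symbol machines. Among all training procedures, the memory is optimal up to a constant factor and the constant $8$ is optimal. Memory weights can also be traded for precision at the optimal rate, down to a single weight.
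\end{abstract}

\section{Introduction}

Many good learning algorithms forget almost everything they see. To learn a conjunction over $d$ Boolean variables, one lists the $2d$ literals and crosses out those that fail on a positive example \citep{valiant}. Reaching error $\epsilon$ takes on the order of $d/\epsilon$ examples, but the list never needs more than $2d$ bits. Stochastic gradient descent (SGD) has the same form: it keeps a fixed array of numbers and revises it after each example.

Can SGD on a randomly initialized network be as economical as the algorithm it competes with? \citet{goel} proved that it can be as \emph{accurate}. Their main theorem says that a recurrent convolutional neural network (RCNN) matches the error of any $s$-state, time-bounded learner with probability $s^{-O(s^2)}$ over the initialization. Restarts then yield a property they call \emph{Turing-optimality}. In their network, SGD copies all $m$ examples into a layer of $(m+1)(d+1)$ weights, and the learner is run afresh at every prediction. For conjunctions this takes about $d^2/\epsilon$ weights. They ask whether that layer can scale with the learner's memory, whether SGD can do more than memorize, and whether two-dimensional convolutions are needed.

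We answer these three questions. For a learner that keeps $M$ bits between examples, our network has $M$ memory weights, each an integer between $4$ and $15$, and one shared one-dimensional convolution. If the filter lands in a certain box, then the weights encode the learner's current memory after every example, and the network computes the learner's current classifier. This holds on every sequence of examples, of any length. A learner that stores its whole sample is the special case $M=m(d+1)$, which recovers the earlier guarantee with a higher probability and a lower precision. Table~\ref{tab} gives the comparison.

\begin{table}[t]
\centering\small
\begin{tabular}{llll}
\toprule
 & \citet{goel} & Theorem~\ref{th:main} & Theorem~\ref{th:fixed}\\
\midrule
Memory weights & $(m+1)(d+1)$ & $M$ & $M+O(s\log s)$\\
Success probability & $s^{-O(s^2)}$ & $s^{-O(s)}$ & $s^{-8s}2^{-O(s)}$\\
Precision (discrete initialization) & $\log s+O(1)$ bits & $6$ bits & $6$ bits\\
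Filter parameters & $O(s^2)$ & $O(s\log s)$ & $O(1)$\\
Filter shape & 2D, five layers & 1D, one layer & 1D, one layer\\
Filter distribution & depends on $s$ & fixed, e.g.\ Gaussian & fixed, e.g.\ Gaussian\\
Filter learning rate & zero & same as memory & same as memory\\
Depth & $O(t+m+d)$ & $O(t+M+d)$ & $\poly(s)(t+M+d)$\\
\bottomrule
\end{tabular}
\caption{Matching an $s$-state learner on $m$ examples in dimension $d$. In our results $M$ is the learner's memory and $t$ is its time per example. In the earlier result $t$ is its total time.}
\label{tab}
\end{table}

\paragraph{Optimality.}
We also bound what any training procedure can achieve, whether or not it involves a network. To match $M$-bit learners with constant probability, it must train $M-O(1)$ bits. To match all $s$-state learners, it must accept a success probability of at most $s^{-8s+O(1)}$. The constant $8$ comes from the machine model: a two-tape machine over three symbols has nine transitions per state, and relabeling the states makes one of the nine redundant. Theorem~\ref{th:fixed} attains this constant. Theorem~\ref{th:pack} shows that the $O(M)$ trained bits can be divided among any smaller number of weights.

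\subsection{Related work}

\paragraph{Emulating algorithms by gradient descent.}
The closest work is \citet{goel}. We take from it the plan of drawing a small shared filter at random and keeping the data-dependent information in a separate memory layer. Earlier, \citet{as18,as20} stored an algorithm's memory bits in edge weights, overwrote them by SGD, and protected the computing part of the network by placing it where the activation is flat. We use all three ideas. Their networks are wired by hand and contain a circuit for the algorithm, so the parameter count grows with its running time. Their overwriting step guesses the label at random and uses about half of the examples. Ours is deterministic and uses every example. \citet{akmss} extend emulation to mini-batches. \citet{crw} encode space-bounded computations in online gradient descent by designing the data, which in our setting are arbitrary.

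\paragraph{Small networks for automata.}
\citet{hh} implement $s$-state automata with $O(\sqrt{s\log s})$ threshold units of bounded weight. Our filter has this many channels, and it rests on the classical splitting of a truth table into rows and columns \citep{lupanov}. We additionally need almost all weights to tolerate perturbations of constant size, so that a Gaussian draw succeeds often enough. Linear-time simulation of multitape machines by one-dimensional cellular automata goes back to \citet{smith}. Storing a tape in the digits of one number is due, for neural networks, to \citet{ss}. Our recurrent layer is that of \citet{lh}, and skip connections around recurrent convolutions appear in \citet{kll}.

\paragraph{Program search and description length.}
Enumerating programs and validating them gives a universal learner without any network \citep{levin,nakkiran}. \citet{chaitin} studied how many bits a machine with a given number of states can hold. Our probability lower bound uses the idea of a machine that reads its own transition table, known as introspection \citep[see also][]{bp}. Recent work relates weight norms to Kolmogorov complexity \citep{musat} and constructs fixed universal Transformers \citep{lah}. Those results concern what a network can represent.

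\paragraph{Learning with bounded memory.}
Memory can decide whether a problem is learnable: parities need either $\Omega(d^2)$ bits or exponentially many examples \citep{raz}. Such lower bounds apply to finite-precision SGD, because it is a streaming algorithm. Our theorem transfers upper bounds in the other direction, with a constant-factor loss.

\section{Preliminaries}

Let $\cX_d=\{-1,1\}^d$ and $\cY=\{-1,1\}$. For a distribution $\cD$ on $\cX_d\times\cY$ and a real-valued $f$, write $\err_\cD(f)=\Pr_{(x,y)\sim\cD}[\mathrm{sign}\,f(x)\ne y]$, with $\mathrm{sign}\,0=1$. We write $\log$ for the base-two logarithm and $[n]=\{1,\dots,n\}$.

\subsection{Turing machines}

Unless stated otherwise, a machine is deterministic and has two read-write tapes, infinite in both directions, over the alphabet $\{0,1,\sqcup\}$. For each state and each of the nine pairs of scanned symbols, its table either says to halt or gives a new state, two symbols to write, and two head moves. The signs $-1,1$ are written as $0,1$. Input and output are on the first tape, starting under its head.

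An \emph{$(s,m,t)$-batch learner} in dimension $d$ is a machine $A$ with at most $s$ states that, given a sample $\cS$ and a test point as $x^{(1)}y^{(1)}\cdots x^{(m)}y^{(m)}\sqcup x$, outputs a label $A(\cS)[x]$ within $t$ steps. The proof of \citet{goel} likewise works with a machine that maps a sample and a test point to a label. A learner that outputs a circuit is brought to this form by appending a circuit evaluator, at the cost of a constant factor in $s$ and polynomial time.

\subsection{Initialization and training}

We use the ReLU $\sigma(v)=\max(v,0)$ and the loss $\ell(f,y)=\frac12(f-y)^2$. Backpropagation uses $\sigma'(0)=0$. In the successful runs below no ReLU is evaluated at zero, so it returns the true gradient. Set
\[
\cU=\{-31,\dots,31\},\qquad \cW=\{4,\dots,15\},\qquad \bit(w)=\lfloor w/2\rfloor\bmod 2,
\]
where $\bit$ acts on integer vectors coordinatewise.

\begin{definition}[Admissible distribution]
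A distribution $\mu$ on $\RR$ is \emph{admissible} if there is $c_\mu>0$ such that $\mu([v-\rho,v+\rho])\ge c_\mu\rho$ for all $v\in\cU$ and $0<\rho\le1$.
\end{definition}

The standard Gaussian and the uniform distribution on $\cU$ are both admissible.

\section{Streaming learners and the cost of matching them}\label{sec:stream}

To measure a learner's memory, we give it the examples one at a time.

\begin{definition}[Streaming learner]
An \emph{$(s,M,t)$-streaming learner} in dimension $d$ is a machine $A$ with at most $s$ states, together with a set $Z\subseteq\{0,1\}^M$ and an initial memory $z_0\in Z$. For all $z\in Z$, $x\in\cX_d$ and $y\in\cY$, within $t$ steps the machine maps
\[
z\sqcup x\sqcup y\ \mapsto\ \upd(z,x,y)\in Z,\qquad z\sqcup x\ \mapsto\ \pred(z,x)\in\cY .
\]
Unless stated otherwise, $z_0=0^M$. On a sequence of examples, $z_i=\upd(z_{i-1},x^{(i)},y^{(i)})$. The classifier learned from a sample $\cS$ of size $m$ is $A(\cS)=\pred(z_m,\cdot)$.
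\end{definition}

\begin{observation}[Batch learners are streaming learners]\label{obs:batch}
For every $(s,m,t)$-batch learner, some $(s+O(1),\,m(d+1),\,t+O(md))$-streaming learner produces the same classifier from every sample of size $m$.
\end{observation}

A \emph{training procedure} is any randomized map from samples to classifiers. It \emph{matches $A$ with probability $p$} at sample size $m$ if, for every $\cD$, its output $f$ on $\cS\sim\cD^m$ satisfies
\[
\Pr\bigl[\err_\cD(f)\le\err_\cD(A(\cS))\bigr]\ge p .
\]
This is the guarantee in the main theorem of \citet{goel}. The procedure \emph{trains $K$ bits} if $f$ is determined by a $K$-bit string, which may depend on the data in any way, together with a random variable that is independent of the data and whose law does not depend on $\cD$. Random weights that never change are an example of the latter.

\begin{claim}[Memory lower bound]\label{cl:mem}
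For every $M$ there is an $(O(1),M,O(M))$-streaming learner in dimension $M$ with the following property. A procedure that trains $K$ bits and matches it with probability $p$, at a sample size $m\ge M\ln(2M/p)$, has $K\ge M-\log(2/p)$.
\end{claim}

\begin{claim}[Limit on the success probability]\label{cl:prob}
For every large enough $s$ there is a family of $(s,1,\poly(s))$-streaming learners, in a dimension $d=O(s)$, with the following property. At any sample size $m$, a procedure that matches each of them with probability $p$ has $p\le s^{-8s+O(1)}$. The same holds for $(s,m,\poly(s)+O(md))$-batch learners.
\end{claim}

The three statements are proved in Appendix~\ref{app:lower}.

\section{SGD on a one-dimensional RCNN runs every streaming learner}

Our network $f(x;w,\theta)$ has a memory vector $w$ and a filter $\theta$. It is specified in Definition~\ref{def:net} and trained by Algorithm~\ref{alg}. The main result is the following.

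\begin{algorithm}[t]
\caption{SGD on a one-dimensional RCNN}\label{alg}
\begin{algorithmic}
\STATE \textbf{Input:} examples $(x^{(i)},y^{(i)})_{i\ge1}$, memory size $M$, channels $k$, depth $L$, distribution $\mu$
\STATE Draw the entries of $\theta^{(0)}$ independently from $\mu$, and set $w^{(0)}=(4,\dots,4)\in\RR^M$
\FOR{$i=1,2,\dots$}
\STATE $(w^{(i)},\theta^{(i)})=(w^{(i-1)},\theta^{(i-1)})-\frac12\nabla_{(w,\theta)}\,\ell\bigl(f(x^{(i)};w^{(i-1)},\theta^{(i-1)}),\,y^{(i)}\bigr)$
\ENDFOR
\STATE \textbf{Output after $i$ examples:} $f_i=f(\cdot\,;w^{(i)},\theta^{(i)})$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{th:main}
There are absolute constants $c_1,c_2$, and for each admissible $\mu$ a constant $c_3$, with the following property. Let $s\ge2$ and let $A$ be an $(s,M,t)$-streaming learner in dimension $d$. Run Algorithm~\ref{alg} with $k=\lceil c_1\sqrt{s\log s}\,\rceil$ and any depth $L\ge c_2(t+M+d)$ divisible by four. With probability at least $s^{-c_3s}$ over $\theta^{(0)}$, for every sequence of examples and every $i\ge0$,
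\[
\theta^{(i)}=\theta^{(0)},\qquad w^{(i)}\in\cW^M,\qquad \bit(w^{(i)})=z_i,\qquad f_i=3\,\pred(z_i,\cdot).
\]
In particular, Algorithm~\ref{alg} matches $A$ with probability $s^{-c_3s}$ at every sample size. If $\mu$ is uniform on $\cU$, then on the same event every weight, every activation and every coordinate of the loss gradient lies in $\cU$.
\end{theorem}

\noindent\textbf{Remark.} By Observation~\ref{obs:batch}, the theorem covers batch learners with $m(d+1)$ memory weights and depth $O(t+md)$. This depth is $O(t)$ whenever the learner reads its whole input. We may \emph{abandon} a run, returning the initial network, as soon as $\theta$ changes or $w$ leaves $\cW^M$. This does not affect the guarantee, and the resulting procedure trains $4M$ bits. For any fixed, large enough $s$, Claim~\ref{cl:mem} says that $M-O(1)$ bits are necessary.

\medskip
Restarts give Turing-optimality, now with control of the memory.\footnote{The corresponding corollary of \citet{goel} is printed with $s^{O(s)}$ restarts. Its proof invokes their theorem and uses $s^{O(s^2)}$.}

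\begin{corollary}\label{cor:restart}
Let $\mu$ be uniform on $\cU$, let $\epsilon,\delta\in(0,1)$, and let $R=\lceil s^{c_3s}\ln(2/\delta)\rceil$. Run Algorithm~\ref{alg} on a sample $\cS$ from $R$ independent initializations, abandoning runs as above. Return the network $f$ with the least error on $\lceil2\epsilon^{-2}\ln(4R/\delta)\rceil$ fresh examples from $\cD$. With probability at least $1-\delta$,
\[
\err_\cD(f)\le\min_A\err_\cD(A(\cS))+\epsilon,
\]
where $A$ ranges over all $(s,M,t)$-streaming learners. For fixed $s$ the running time is polynomial in $L$, $|\cS|$, $1/\epsilon$ and $\log(1/\delta)$.
\end{corollary}

If the memory is also initialized at random, the filter need not grow with $s$, and the success probability meets Claim~\ref{cl:prob} up to a factor $2^{O(s)}$.

\begin{theorem}[Fixed filter and sharp exponent]\label{th:fixed}
There are an absolute constant $k_0$, a polynomial $q$, and a function $\lambda(s)=8s\log s+O(s)$ with the following property. Let $\mu$ be admissible and let $A$ be an $(s,M,t)$-streaming learner in dimension $d$, with $s\ge2$. Run Algorithm~\ref{alg} with $k_0$ channels, any depth $L\ge q(s)(t+M+d)$ divisible by four, and $M+\lambda(s)$ memory weights initialized independently and uniformly in $\cW$. With probability $\Omega_\mu(2^{-\lambda(s)})$, for every sequence of examples and every $i\ge0$, the filter is unchanged, the memory weights lie in $\cW$, and $f_i=3\,\pred(z_i,\cdot)$. The last assertion of Theorem~\ref{th:main} also holds.
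\end{theorem}

The next result exchanges memory weights for precision. It is the only one that freezes any parameters.

\begin{theorem}[Weights versus precision]\label{th:pack}
Let $M'$ be the number of memory weights in Theorem~\ref{th:main} or~\ref{th:fixed}, and let $B\in[M']$. These weights can be replaced by $\lceil M'/B\rceil$ weights of at most $5B$ bits each, followed by an unpacking network, so that SGD with learning rate $\frac12$ produces the same functions $f_i$. The unpacking network is a one-dimensional ReLU RCNN of depth $O(B)$ with $O(B)$-bit activations. It has an absolute constant number of parameters, which are drawn from a fixed finite set and frozen. The success probability drops by an absolute constant factor.
\end{theorem}

Applying this to Theorem~\ref{th:fixed} with $B=M'$ leaves one memory weight. The \emph{total} number of parameters is then an absolute constant, independent of $s,d,m,M$ and $t$.

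\subsection{Network architecture: one convolution and a skip connection}

The memory and the input are written side by side and padded with zeros. One convolution of width three, followed by a ReLU, is applied $L$ times. A head with no trainable parameters subtracts the result from copies of the memory and of the constant $1$, and pools with alternating signs.

\begin{definition}[One-dimensional RCNN]\label{def:net}
Let $k\ge102$ and $n=M+d+L$. The parameters are $w\in\RR^M$ and $\theta=(V_{-1},V_0,V_1,a,b)$, with $V_i\in\RR^{k\times k}$ and $a,b\in\RR^k$. On input $x$, put $u=(w,x,0,\dots,0)\in\RR^n$. Starting from $h^{(0)}=0$, and with zero padding $h_0^{(l)}=h_{n+1}^{(l)}=0$, define
\[
h_j^{(l)}=\sigma\bigl(V_{-1}h_{j-1}^{(l-1)}+V_0h_j^{(l-1)}+V_1h_{j+1}^{(l-1)}+u_ja+b\bigr),\qquad j\in[n],\ l\in[L].
\]
The output is
\begin{equation}\label{eq:head}
f(x;w,\theta)=\sum_{j=1}^M\Bigl[\,\sum_{c=1}^{6}(-1)^c\sigma\bigl(w_j-16h_{j,c}^{(L)}\bigr)+\sum_{c=7}^{102}(-1)^c\sigma\bigl(1-16h_{j,c}^{(L)}\bigr)\Bigr].
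\end{equation}
\end{definition}

\paragraph{Remark.} The direct connections from $u$ let us train the filter and draw it from a continuous distribution. If it is discrete and frozen, as in \citet{goel}, they can be removed. Add a channel that starts at $u_j+2>0$ and copies itself with weight one, and let the other channels and the head read $u_j$ from it. The network computes the same function of $w$ near every point of $\cW^M$.

\subsection{Proof sketch for Theorem~\ref{th:main}}

The theorem reduces to a statement about one SGD step.

\begin{lemma}\label{lem:step}
Fix a number of tapes. There are constants $c_1,c_2$ with the following property. For $s\ge2$ and each machine $A$ with at most $s$ states, there is a box $G_A$ of filters with $k=\lceil c_1\sqrt{s\log s}\,\rceil$ channels that has probability $e^{-O_\mu(k^2)}$ under each admissible $\mu$. Suppose $A$ is an $(s,M,t)$-streaming learner in dimension $d$, with any initial memory, and $L\ge c_2(t+M+d)$ is divisible by four. Let $\theta\in G_A$, $w\in\cW^M$ and $z=\bit(w)\in Z$. Then for every example $(x,y)$:
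\begin{enumerate}
\item \emph{Prediction:} $f(x;w,\theta)=3\,\pred(z,x)$, and no ReLU is evaluated at zero.
\item \emph{Gradient:} $\nabla_\theta f=0$ and $\nabla_wf\in\{-3,\dots,3\}^M$.
\item \emph{Update:} $w'=w-\frac12\nabla_w\ell(f,y)$ lies in $\cW^M$, and $\bit(w')=\upd(z,x,y)$.
\item \emph{Precision:} if $\theta$ has integer entries, then these entries and all activations lie in $\cU$.
\end{enumerate}
\end{lemma}

Since $\bit(4)=0$, induction on $i$ gives the conclusions of Theorem~\ref{th:main} whenever $\theta^{(0)}\in G_A$. The probability is $e^{-O(k^2)}=s^{-O(s)}$. The loss gradient is $(f-y)\nabla f$, whose coordinates are integers of absolute value at most $12$. The lemma is proved in Appendix~\ref{app:main} and has three ingredients.

\paragraph{Writing without seeing the label.} The gradient of $f$ cannot depend on $y$, although the learner's next memory does. We make the network output $3\hat y$, where $\hat y$ is the learner's prediction. The residual then has the same sign for both labels. SGD adds some vector $\Delta$ if $\hat y$ is right and $2\Delta$ if it is wrong. A code modulo four lets us choose $\Delta$ so that $w+\Delta$ and $w+2\Delta$ encode any two prescribed memories. Because the direction of the step is known, we can always step toward the middle of $\cW$.

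\paragraph{Choosing the gradient.} The recurrent layers decide which ReLUs in \eqref{eq:head} are switched off. The remaining ones contribute $\pm w_j$ or $\pm1$. This lets us prescribe both $f$ and $\nabla_wf$. The decision is locally constant, so $\nabla_\theta f=0$.

\paragraph{Computing with a small filter.} The decision is made by a cellular automaton whose rule reads $\log s+O(1)$ bits. Its truth table has $O(s\log s)$ bits, and we store one bit per filter weight. At each position only one row of the table is active. As a result, all but $O(k\log k)$ weights tolerate errors of constant size, and the errors do not accumulate with depth.

\section{Discussion}

\paragraph{Why the output overshoots.} Outputs outside $[-1,1]$ cannot be avoided in an exact simulation by squared-loss SGD with finitely many parameter vectors. Consider a learner whose classifier changes after every example, such as one that predicts the parity of the number of examples seen. Suppose a network tracks it with $|f|\le1$ throughout. Both labels must move the parameters, so $|f|<1$ and $\nabla f\ne0$. The two labels then give steps in opposite directions, and one of these strictly increases the Euclidean norm. Hence some label sequence visits infinitely many parameter vectors. In particular, holding the output at zero during training, as \citet{goel} do, cannot give a bounded memory that is overwritten indefinitely.

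\paragraph{Reusing a filter.} The box $G_A$ does not depend on $d,M,t$ or $L$. A filter in it runs the same learner at every problem size, and only the memory length and the depth have to change.

\paragraph{Scope of the probability bound.} Claim~\ref{cl:prob} concerns matching the learner's error with no slack. Given a slack $\epsilon$ and enough validation data, the probability can be amplified, as in Corollary~\ref{cor:restart} or by enumerative search. The claim is not a lower bound on the running time of those methods.

\section{Conclusion}

SGD on a one-dimensional RCNN can follow any succinct streaming learner step by step. The number of trained bits is optimal up to a constant factor, and the success probability can be made optimal up to lower-order terms in the exponent. We do not know whether one construction can have both the fixed filter of Theorem~\ref{th:fixed} and the depth of Theorem~\ref{th:main}.

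\paragraph{Limitations.} The hidden constants are far too large for practice. SGD performs the learner's updates, but the learner itself is still selected by the random initialization. The head is designed by hand, although it is the same for all learners. The writing mechanism relies on the squared loss, batch size one, and exact updates of the memory weights.

\begin{thebibliography}{99}\small
\bibitem[Abbe et~al.(2021)]{akmss} E.~Abbe, P.~Kamath, E.~Malach, C.~Sandon, and N.~Srebro. On the power of differentiable learning versus PAC and SQ learning. \emph{NeurIPS}, 2021.
\bibitem[Abbe and Sandon(2018)]{as18} E.~Abbe and C.~Sandon. Provable limitations of deep learning. arXiv:1812.06369, 2018.
\bibitem[Abbe and Sandon(2020)]{as20} E.~Abbe and C.~Sandon. Poly-time universality and limitations of deep learning. arXiv:2001.02992, 2020.
\bibitem[Ben-Amram and Petersen(2002)]{bp} A.~Ben-Amram and H.~Petersen. Improved bounds for functions related to busy beavers. \emph{Theory of Computing Systems}, 35, 2002.
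\bibitem[Chaitin(1966)]{chaitin} G.~Chaitin. On the length of programs for computing finite binary sequences. \emph{Journal of the ACM}, 13, 1966.
\bibitem[Chatziafratis et~al.(2019)]{crw} V.~Chatziafratis, T.~Roughgarden, and J.~Wang. On the computational power of online gradient descent. \emph{COLT}, 2019.
\bibitem[Goel et~al.(2022)]{goel} S.~Goel, S.~Kakade, A.~T. Kalai, and C.~Zhang. Recurrent convolutional neural networks learn succinct learning algorithms. arXiv:2209.00735, 2022.
\bibitem[Horne and Hush(1996)]{hh} B.~Horne and D.~Hush. Bounds on the complexity of recurrent neural network implementations of finite state machines. \emph{Neural Networks}, 9:243--252, 1996.
\bibitem[Kim et~al.(2016)]{kll} J.~Kim, J.~K. Lee, and K.~M. Lee. Deeply-recursive convolutional network for image super-resolution. \emph{CVPR}, 2016.
\bibitem[Levin(1973)]{levin} L.~Levin. Universal sequential search problems. \emph{Problems of Information Transmission}, 9, 1973.
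\bibitem[Liang and Hu(2015)]{lh} M.~Liang and X.~Hu. Recurrent convolutional neural network for object recognition. \emph{CVPR}, 2015.
\bibitem[Liu et~al.(2026)]{lah} J.~Liu, A.~Andoni, and D.~Hsu. Fixed universal Transformers. arXiv:2605.31423, 2026.
\bibitem[Lupanov(1958)]{lupanov} O.~Lupanov. A method of circuit synthesis. \emph{Izvestiya VUZ, Radiofizika}, 1, 1958.
\bibitem[Musat(2026)]{musat} T.~Musat. Minimum neural weight norm = Kolmogorov complexity. arXiv:2605.10878, 2026.
\bibitem[Nakkiran(2021)]{nakkiran} P.~Nakkiran. Turing-universal learners with optimal scaling laws. arXiv:2111.05321, 2021.
\bibitem[Raz(2016)]{raz} R.~Raz. Fast learning requires good memory: a time-space lower bound for parity learning. \emph{FOCS}, 2016.
\bibitem[Siegelmann and Sontag(1995)]{ss} H.~Siegelmann and E.~Sontag. On the computational power of neural nets. \emph{Journal of Computer and System Sciences}, 50, 1995.
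\bibitem[Smith(1971)]{smith} A.~R. Smith III. Simple computation-universal cellular spaces. \emph{Journal of the ACM}, 18, 1971.
\bibitem[Valiant(1984)]{valiant} L.~Valiant. A theory of the learnable. \emph{Communications of the ACM}, 27, 1984.
\end{thebibliography}

\appendix

\section{Streaming learners: Proofs of Observation~\ref{obs:batch} and Claims~\ref{cl:mem} and~\ref{cl:prob}}\label{app:lower}

\begin{proof}[Proof of Observation~\ref{obs:batch}]
The memory holds the last $m$ examples. One scan tells the two kinds of input apart. To update, the machine copies $xy$ to its second tape, appends it to $z$, and uses the copy as a ruler to skip the first $d+1$ bits of $z$. To predict, it rewinds and starts the batch learner. The additions take $O(1)$ states and $O(md)$ steps.
\end{proof}

\begin{proof}[Proof of Claim~\ref{cl:mem}]
The learner keeps a table. Given $x$, it finds the first $j$ with $x_j=1$. It predicts the label stored in bit $j$ of its memory, and it updates by storing $y$ there. If there is no such $j$, it predicts $-1$ and changes nothing.

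For $v\in\cY^M$, let $\cD_v$ choose $j$ uniformly and return the point whose only positive coordinate is $j$, with label $v_j$. The sample contains every $j$ except with probability $Me^{-m/M}\le p/2$, and then the learner has error zero. So for every $v$, the procedure has error zero with probability at least $p/2$.

Now choose $v$ uniformly and condition on the data-independent random variable. At most $2^K$ classifiers can be output, and each has error zero for only one $v$. Therefore $p/2\le2^{K-M}$.
\end{proof}

\begin{proof}[Proof of Claim~\ref{cl:prob}]
Let $N=s-s_0$ for a constant $s_0$ fixed below, and let $d=2N+11$. A \emph{query} is a point written on the tape as $1^i01^r01^v0\cdots0$, with $i,v\in[N]$ and $r\in[8]$. For each of the $N^{8N}$ maps $\pi:[N]\times[8]\to[N]$, we construct a learner $A_\pi$ that ignores the data and predicts $1$ exactly on the queries with $v=\pi(i,r)$.

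Number the eight symbol pairs other than $(\sqcup,\sqcup)$. The machine has table states $q_1,\dots,q_N$. Each leaves the tapes unchanged and moves both heads right. On $(\sqcup,\sqcup)$, state $q_i$ passes to $q_{i+1}$. On the $r$th other pair, it passes to $q_{N+1-\pi(i,r)}$.

The remaining $s_0$ states, among them $q_{N+1}$, form a program that does not depend on $N$ or $\pi$. On an update it leaves the memory unchanged. On a prediction it erases the first input word, computes $N$ from the length of $x$, and outputs $-1$ if $x$ is not a query. Otherwise it moves both heads to the right of all used cells. There it prepares $i-1$ blank pairs followed by the $r$th pair, places the heads at the start of this pattern, and enters $q_1$. The machine reaches the $r$th pair in state $q_i$. When it later enters $q_{N+1}$, exactly $\pi(i,r)$ blank pairs lie strictly between that pair and the heads. The program marks its position, walks back, and compares this count with $v$. Apart from passing over the first word, this takes $\poly(s)$ steps. So $A_\pi$ is both a streaming learner and a batch learner with the stated bounds.

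Put $\beta=N^{-8N}/m$. With probability $\beta$, let $\cD_\pi$ return a uniform query labeled by $A_\pi$. Otherwise let it return the point $(-1,\dots,-1)$ with label $-1$. Then $A_\pi$ has error zero on $\cD_\pi$. Let $f^\circ$ be the procedure's output on $m$ copies of the latter example. The events $\{\err_{\cD_\pi}(f^\circ)=0\}$ are disjoint, so one of them has probability at most $N^{-8N}$. For this $\pi$, the sample contains a query with probability at most $m\beta$. Hence
\[
p\le 2N^{-8N}=2s^{-8N}(1+s_0/N)^{8N}\le2(es)^{8s_0}s^{-8s}.\qedhere
\]
\end{proof}

\section{Proof of Theorem~\ref{th:main}}\label{app:main}

It remains to prove Lemma~\ref{lem:step}. We choose the gradient in Section~\ref{app:code}, compute it by a local rule in Section~\ref{app:rule}, and realize the rule by a box of filters in Section~\ref{app:filter}. Section~\ref{app:sgd} combines these steps.

\subsection{Representing the memory}\label{app:code}

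\begin{lemma}\label{lem:code}
For every $w\in\cW$ and $b_1,b_2\in\{0,1\}$ there is an integer $\Delta=\Delta(w,b_1,b_2)$ with $|\Delta|\le3$ such that
\[
w+\Delta\in\cW,\qquad w+2\Delta\in\cW,\qquad\bit(w+\Delta)=b_1,\qquad\bit(w+2\Delta)=b_2 .
\]
\end{lemma}

\begin{proof}
Consider $\Delta\in\{0,1,2,3\}$ if $w\le9$, and $\Delta\in\{0,-1,-2,-3\}$ if $w\ge10$. All four candidates satisfy the two membership conditions. Since $\bit(w+2\Delta)\equiv\bit(w)+\Delta\pmod2$, the last condition fixes the parity of $\Delta$. The two candidates of that parity differ by $2$, so they give opposite values of $\bit(w+\Delta)$.
\end{proof}

Let $w\in\cW^M$ with $z=\bit(w)\in Z$, and let $x\in\cX_d$. Put $\hat y=\pred(z,x)$, and for $j\in[M]$ define
\begin{equation}\label{eq:targets}
\Delta_j=\Delta\bigl(w_j,\ \upd(z,x,\hat y)_j,\ \upd(z,x,-\hat y)_j\bigr),\qquad
g_j=-\hat y\Delta_j,\qquad
e_j=3\hat y\,\mathbf 1[j=1]-g_jw_j .
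\end{equation}
Then $|g_j|\le3$ and $|e_j|\le48$. For integers $g,e$ in these ranges, define $\mask(g,e)\in\{0,1\}^{102}$ as follows. It is zero at the first $|g|$ indices $c\le6$ for which $(-1)^c$ has the sign of $g$. It is zero at the first $|e|$ indices $c\ge7$ for which $(-1)^c$ has the sign of $e$. It is one elsewhere.

\subsection{Computing the mask by a local rule}\label{app:rule}

A \emph{local rule with $\nu$ inputs} acts on cells $1,\dots,n$, given $u\in\{-1,\dots,15\}^n$. Each cell holds $\nu'\le\nu$ bits. All cells are zero in round $0$, and the boundary cells $0$ and $n+1$ are always zero. In each later round, cell $j$ is set to $F(\xi)$ for a fixed function $F:\{0,1\}^\nu\to\{0,1\}^{\nu'}$. The first sixteen inputs are $\xi_i=\mathbf1[u_j\ge i-1]$, and they determine $u_j$. Each other input is a specified bit of cell $j-1$, $j$ or $j+1$ in the previous round.

\begin{lemma}\label{lem:rule}
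For each machine $A$ with at most $s$ states there is a local rule with $102\le\nu'\le\nu\le\log s+O(1)$ and the following property. Suppose $A$ is an $(s,M,t)$-streaming learner in dimension $d$. Let $w,x$ be as in \eqref{eq:targets} and $u=(w,x,0^L)$, where $L\ge c_2(t+M+d)$ is divisible by four. Then after round $L/4$, the first $102$ bits of each cell $j\le M$ are $\mask(g_j,e_j)$. The constants depend only on the number of tapes.
\end{lemma}

\begin{proof}
\emph{A sequential machine.} We first compute the pairs $(g_j,e_j)$ by a machine with a constant number of tapes and a constant alphabet. Its main tape starts with $(w,x)$ and uses $0$ as the blank. The entries of $w$ are at least $4$ and those of $x$ are $\pm1$, so the machine can find where each part ends. It writes the inputs for $\pred(z,x)$, $\upd(z,x,1)$ and $\upd(z,x,-1)$ on separate sets of tapes and runs a copy of $A$ on each. In one sweep it then replaces each $w_j$ by the symbol $(g_j,e_j)$. Finally it rewinds the main tape. This uses $3s+O(1)$ states and $O(t+M+d)$ steps.

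Represent each tape by two stacks, extended downward by blanks. One holds the scanned cell and the cells to its right, and the other holds the cells to its left. We obtain a stack machine with $O(s)$ states that halts within $T=O(t+M+d)$ steps. In each step it reads the top symbols, changes state, and issues $\stay$, $\pop$ or $\push(\phi)$ to each stack. After halting it always issues $\stay$. Its first stack starts as $(w,x)$ and ends with $(g_j,e_j)$ as its $j$th entry for $j\le M$. Choose $c_2$ so that $L/4\ge2T+M$.

\emph{The rule.} A cell holds $102$ display bits, a flag saying that it is alive, one entry and one message for each stack, the parity of the round, and a control state. The all-zero cell is not alive and has blank entries. A cell that is not alive becomes alive and loads $u_j$ as its first entry. It sets its other entries to blank, its messages to $\stay$, its parity to odd, and its control to the start state. This happens to cells $1,\dots,n$ in round $1$.

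A live cell flips its parity and obtains a command for each stack. If its left neighbor is alive, the commands are that neighbor's messages. Otherwise it is cell $1$. In even rounds cell $1$ applies the machine's transition to its own entries and uses the resulting commands, and in odd rounds it uses $\stay$. The commands are executed as follows.
\begin{itemize}
\item On $\stay$, keep the entry and set the message to $\stay$.
\item On $\pop$, copy the right neighbor's entry and set the message to $\pop$.
\item On $\push(\phi)$, store $\phi$ and set the message to $\push(\phi')$, where $\phi'$ is the old entry.
\end{itemize}
If the new first entry is a pair $(g,e)$, the display bits become $\mask(g,e)$. Otherwise they become zero. The rule reads the cell's own $\log s+O(1)$ bits, but only $O(1)$ bits of its neighbors. So $\nu\le\log s+O(1)$.

\emph{Correctness.} Let $\psi_j(\tau)$ be the vector of $j$th stack entries after $\tau$ machine steps. We claim that, for $\tau\ge1$, cell $j$ carries out step $\tau$ in round $2\tau+j-1$, changing its entries from $\psi_j(\tau-1)$ to $\psi_j(\tau)$. In all other rounds after the first it executes $\stay$.

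We use induction on the round. Cell $1$ holds $\psi_1(\tau-1)$ and the correct control state before round $2\tau$, so it issues the correct commands. Commands move one cell per round, which gives the timing. On a push, cell $j>1$ receives the old entry of cell $j-1$, which belongs to $\psi_{j-1}(\tau-1)$, as required. On a pop, cell $j<n$ reads cell $j+1$ as it was after round $2\tau+j-2$. That cell has then completed exactly $\tau-1$ steps, so it holds $\psi_{j+1}(\tau-1)$, as required. For $j=n$ the boundary supplies a blank. This is correct because no stack ever has a nonblank entry beyond position $M+d+T\le n$.

Thus cells $1,\dots,M$ hold their final entries from round $2T+M$ onward.
\end{proof}

\subsection{Realizing a local rule by a box of filters}\label{app:filter}

\begin{lemma}\label{lem:filter}
Consider a local rule with $\nu\ge32$ inputs, and let $k\ge4\sqrt{\nu2^\nu}$. There is a box $G$ of filters with $k$ channels, of probability $e^{-O_\mu(k^2)}$ under each admissible $\mu$, such that the following hold for all $\theta\in G$, all $n$ and all $u\in\{-1,\dots,15\}^n$.
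\begin{enumerate}
\item No preactivation in the recurrence of Definition~\ref{def:net} is zero.
\item For $r\ge1$ and $i\le\nu'$, if bit $i$ of cell $j$ is $0$ after round $r$, then $h_{j,i}^{(4r)}=0$. If it is $1$, then $h_{j,i}^{(4r)}>15/16$.
\item If $\theta$ has integer entries, then these entries and all activations lie in $\cU$.
\end{enumerate}
\end{lemma}

\begin{proof}
We define the center of the box, choose its side lengths, and then check the dynamics.

\paragraph{Part (i): the center.} Let $\nu_1=\lceil(\nu+\log\nu)/2\rceil$, so that $16\le\nu_1\le\nu$. Split an input of $F$ as $(\alpha,\beta)$, where $\alpha$ is indexed by $i\le\nu_1$ and $\beta$ by $i>\nu_1$. The table below lists the channels and their \emph{nominal} preactivations. On the right, a channel name denotes its activation in the previous layer at the same position. The exception is $H[i]$, which denotes the state channel that holds $\xi_i$, at position $j-1$, $j$ or $j+1$ as the rule specifies. We abbreviate
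\[
E_1=1-2(P_1+P_2+P_3),\qquad E_p=2P_{p-1}-1\quad(p=2,3,4).
\]
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{lll}
\toprule
Kind & Channel & Nominal preactivation\\
\midrule
clock & $P_p$, \ $p\le3$ & $E_p$\\
sensor & $X_i^1$, \ $i\le16$ & $2(u_j-i+1)+1$\\
 & $X_i^0$, \ $i\le16$ & $-2(u_j-i+1)-1$\\
literal & $X_i^1$, \ $i>16$ & $2H[i]-1$\\
 & $X_i^0$, \ $i>16$ & $E_1-2H[i]$\\
relay & $Y_i^v$, \ $i>\nu_1$, $v\in\{0,1\}$ & $2X_i^v-1$\\
row & $\Row_\alpha$ & $E_2-2\sum_{i\le\nu_1}X_i^{1-\alpha_i}$\\
column & $\Col_{\beta,i}$, \ $i\le\nu'$ & $E_3-2\sum_{i'>\nu_1}Y_{i'}^{1-\beta_{i'}}-2\sum_{\alpha:\,F_i(\alpha,\beta)=1}\Row_\alpha$\\
state & $H_i$, \ $i\le\nu'$ & $E_4-2\sum_\beta\Col_{\beta,i}$\\
idle & all others & $-1$\\
\bottomrule
\end{tabular}
\end{center}
The state channel $H_i$ is channel number $i$. Call the row, column and idle channels \emph{wide}, and the others \emph{narrow}. There are at most $2\sqrt{\nu2^\nu}$ rows, at most $\sqrt{\nu2^\nu}$ columns, and at most $6\nu\le\sqrt{\nu2^\nu}$ narrow channels. So $k$ channels suffice.

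The center $\theta^*$ has the weights shown in the table. It also has weight $-1$ from every column channel to every wide channel, at each of the three offsets. We call these the \emph{damping} weights. All its other entries are zero. Every entry of $\theta^*$ is an integer of absolute value at most $29$.

\paragraph{Part (ii): the side lengths.} Put $\gamma=2^{-8}$. In $G$, a weight from a wide channel to a wide channel may differ from its value in $\theta^*$ by at most $\gamma/8$. Every other parameter may differ by at most $\rho=\gamma/(64(3k+2))$.

There are at most $3k^2$ parameters of the first kind. There are at most $36\nu k+2k=O(k\log k)$ of the second kind, since $\nu\le2\log k$. By admissibility, $G$ has probability at least
\[
(c_\mu\gamma/8)^{3k^2}(c_\mu\rho)^{O(k\log k)}=e^{-O_\mu(k^2)} .
\]

\paragraph{Part (iii): the dynamics.} Write a layer as $l=4(r-1)+p$, with \emph{phase} $p\in[4]$. Let $\xi=(\alpha^*,\beta^*)$ be the input of cell $j$ in round $r$. Call the following channels \emph{on} at position $j$ in layer $l$: the sensors $X_i^{\xi_i}$, together with
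\begin{center}
\begin{tabular}{ll}
phase 1: & $P_1$ and the literals $X_i^{\xi_i}$;\\
phase 2: & $P_2$, the row $\Row_{\alpha^*}$, and the relays $Y_i^{\xi_i}$;\\
phase 3: & $P_3$ and the columns $\Col_{\beta^*,i}$ with $F_i(\xi)=0$;\\
phase 4: & the state channels $H_i$ with $F_i(\xi)=1$.
\end{tabular}
\end{center}
Call all other channels \emph{off}. We prove by induction on $l$ that off channels have preactivation at most $-1/4$, that on sensors lie in $[1-\gamma,32]$, and that every other on channel is within the following distance of $1$:
\begin{equation}\label{eq:errors}
\begin{array}{c|c|c|c|c|c}
P_1 & P_2,\text{ rows} & P_3,\text{ columns} & \text{state} & \text{literals} & \text{relays}\\\hline
\gamma&3\gamma&7\gamma&15\gamma&31\gamma&63\gamma
\end{array}
\end{equation}

First we bound the perturbation. The previous layer is either zero or satisfies the hypothesis. So its activations are at most $32$, its idle channels are zero, and each position has at most one nonzero row, of value at most $5/4$. The parameters with tolerance $\rho$ change a preactivation by at most $32(3k+2)\rho=\gamma/2$. The weights from rows to a wide channel change it by at most $3\cdot\frac54\cdot\frac\gamma8<\gamma/2$. The damping weights stay negative throughout $G$. They contribute only in phase $4$, when every wide channel is to be off, and then they only lower the preactivation. So we may disregard them and treat each preactivation as its nominal expression, evaluated on the actual previous layer, plus an error of at most $\gamma$.

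Next we examine the nominal expressions. A sensor has an integer value in $[1,31]$ when it is to be on, and a value at most $-1$ otherwise. An idle channel has value $-1$. A positive literal or a relay has the form $2Q-1$, and it is to be on exactly when $Q$ was on. Its value is $-1$ when $Q$ was off.

Every other channel belongs to one phase $p$ and has the form $E_p-2\sum Q$, where the sum is over a possibly empty set of inhibitors. It is to be on exactly when the phase is $p$ and none of its inhibitors was on. For clocks and negative literals this is immediate. For the remaining kinds:
\begin{itemize}
\item $\Row_\alpha$ has no inhibitor on exactly when $\alpha=\alpha^*$.
\item $\Col_{\beta,i}$ has no inhibitor on exactly when $\beta=\beta^*$ and $F_i(\alpha^*,\beta)=0$.
\item $H_i$ has no inhibitor on exactly when $F_i(\xi)=1$.
\end{itemize}
Outside phase $p$ we have $E_p\le-1+14\gamma$, so the preactivation is at most $-1+15\gamma$. In phase $p$ we have $E_p\le1+14\gamma$. If some inhibitor was on, the preactivation is then at most
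\[
1+14\gamma-2(1-63\gamma)+\gamma=-1+141\gamma<-1/4 .
\]
This proves the assertion about off channels.

For an on channel other than a sensor, the nominal value is either $E_1=1$ or $2Q-1$ for an on channel $Q$. In the first case the distance from $1$ is at most $\gamma$. In the second it is at most $\gamma$ plus twice the distance for $Q$. The longest such chain is $P_1\to P_2\to P_3\to\text{state}\to\text{literal}\to\text{relay}$, which gives \eqref{eq:errors}. The argument covers $l=1$ and the two ends of the tape, because zero activations correctly represent the zero cells of round $0$ and of the boundary. This completes the induction.

Assertions 1 and 2 follow, since $1-15\gamma>15/16$. The only integer point of $G$ is $\theta^*$. There the on sensors are integers in $[1,31]$ and the other on channels equal $1$, which gives assertion 3.
\end{proof}

\subsection{One step of SGD: Proof of Lemma~\ref{lem:step}}\label{app:sgd}

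Take the rule of Lemma~\ref{lem:rule}. Since $\nu\le\log s+O(1)$, a large enough $c_1$ ensures $k\ge4\sqrt{\nu2^\nu}$. Let $G_A$ be the box of Lemma~\ref{lem:filter}, and let $\theta\in G_A$.

Fix $j\le M$ and $c\le102$. If $\mask(g_j,e_j)_c=1$, then $16h_{j,c}^{(L)}>15\ge w_j$, so the corresponding ReLU in \eqref{eq:head} has a negative argument. If $\mask(g_j,e_j)_c=0$, then $h_{j,c}^{(L)}$ is zero with a negative preactivation, and the ReLU in \eqref{eq:head} has the positive argument $w_j$ or $1$. Hence no ReLU in the network is evaluated at zero.

By continuity, all these signs persist for $(\tilde w,\tilde\theta)$ in a neighborhood of $(w,\theta)$. On that neighborhood, the definition of $\mask$ gives
\[
f(x;\tilde w,\tilde\theta)=\sum_{j=1}^M(g_j\tilde w_j+e_j)=3\hat y+\sum_{j=1}^Mg_j(\tilde w_j-w_j).
\]
This proves properties 1 and 2. By \eqref{eq:targets}, the SGD step is
\[
w'_j=w_j-\tfrac12(3\hat y-y)g_j=w_j+\tfrac12(3-y\hat y)\Delta_j=
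\begin{cases}w_j+\Delta_j&\text{if }y=\hat y,\\ w_j+2\Delta_j&\text{if }y=-\hat y.\end{cases}
\]
In both cases Lemma~\ref{lem:code} gives $w_j'\in\cW$ and $\bit(w_j')=\upd(z,x,y)_j$. This is property 3. Property 4 follows from Lemma~\ref{lem:filter}, because the units of the head output $0$, $1$ or $w_j$. \qed

\subsection{Proof of Corollary~\ref{cor:restart}}

Condition on $\cS$ and let $A$ attain the minimum. The initializations are independent of $\cS$. So some initialization lies in $G_A$, except with probability $(1-s^{-c_3s})^R\le\delta/2$. That run is not abandoned and has error $\err_\cD(A(\cS))$. By Hoeffding's inequality and a union bound, all $R$ validation errors are within $\epsilon/2$ of the true errors, except with probability $\delta/2$. The error bound follows.

Until a run is abandoned, its parameters are integers in $\cU$. Each forward or backward pass therefore involves polynomially many operations on integers of $O(L\log k)$ bits. \qed

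\section{Proofs of Theorems~\ref{th:fixed} and~\ref{th:pack}}

\begin{proof}[Proof of Theorem~\ref{th:fixed}]
We first encode the machine. Discard the states that cannot be reached from the start state in the transition graph, and number the remaining $s'\le s$ states in breadth-first order. List their $9s'$ transitions in that order. Each transition uses $O(1)$ bits to record whether it halts, what it writes, how it moves, and whether it discovers a new state. Exactly $s'-1$ transitions discover a new state, and for these the target is the next unused number. At most $8s'+1$ targets must be written out, using $\lceil\log s\rceil$ bits each.

Prefix the list by $1^s0$ and pad it to length $\lambda(s)-1$, where $\lambda(s)=(8s+1)\lceil\log s\rceil+Cs$ for a large enough integer constant $C$. Call the result $\langle A\rangle$. Its length and the transition table can be recovered in time $\poly(s)$.

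Let $U$ be the following streaming learner, which has a fixed number of tapes and states. Its memory is $(\langle A\rangle,\varphi,z)$, where $\varphi$ is one bit and $z\in\{0,1\}^M$. Put $\bar z=0^M$ if $\varphi=1$, and $\bar z=z$ otherwise. The allowed memories are those with $\bar z\in Z$. The learner predicts $\pred(\bar z,x)$ and updates to $(\langle A\rangle,0,\upd(\bar z,x,y))$. It keeps the table of $A$, the current state of $A$, and the two tapes of $A$ on separate tapes. Each simulated step then takes $\poly(s)$ time, so $U$ runs in time $\poly(s)(t+M+d)$.

The machine $U$ does not depend on $s$ or $A$. Lemma~\ref{lem:step} therefore gives an absolute constant $k_0$ and a box $G_U$ of probability $\Omega_\mu(1)$. Six of the twelve elements of $\cW$ have each value of $\bit$, so the initial memory decodes to a uniform string. With probability $2^{-\lambda(s)}$, independently of the filter, this string begins with $(\langle A\rangle,1)$. When both events occur, Lemma~\ref{lem:step} and induction show that SGD follows $U$, whose predictions are those of $A$.
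\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:pack}]
Divide the memory into $\lceil M'/B\rceil$ blocks of length at most $B$. Represent a block $(w_1,\dots,w_J)\in\cW^J$, including the initial one, by the $5J$-bit number
\[
\omega^*=\sum_{j=1}^J32^{-j}w_j .
\]
We will construct an unpacking network that, for all small enough $|\tau|$, maps
\begin{equation}\label{eq:unpack}
\omega=\omega^*+\tau\quad\longmapsto\quad\bigl(w_j+32^{-j}\tau\bigr)_{j\le J}.
\end{equation}
This suffices. At $\tau=0$ the main network receives $w$, so $f$ and $\nabla_\theta f$ are as before. By the chain rule, an SGD step sends $\omega^*$ to
\[
\omega^*-\frac12\sum_j32^{-j}\frac{\partial\ell}{\partial w_j}=\sum_j32^{-j}\Bigl(w_j-\frac12\frac{\partial\ell}{\partial w_j}\Bigr),
\]
which represents the updated block.

To obtain \eqref{eq:unpack}, define the staircase
\[
D(v)=4\sum_{i=0}^{14}\bigl[\sigma(v-i-\tfrac58)-\sigma(v-i-\tfrac78)\bigr].
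\]
It equals $i$ on $[i-\frac18,i+\frac58]$ for $i=0,\dots,15$. Each block gets its own strip of $J$ positions, and all strips share one filter. Position $j$ has two inputs, $\chi_j=\mathbf1[j=1]$ and $\omega\chi_j$. It has three channels $v_j,p_j,\zeta_j$, which start at zero and are padded by zeros. Apply the simultaneous update
\begin{align*}
v_j&\leftarrow32\bigl(\omega\chi_j+v_{j-1}-D(v_{j-1})\bigr),\\
p_j&\leftarrow\bigl(D(v_j)+p_{j+1}\bigr)/32,\\
\zeta_j&\leftarrow\bigl(\zeta_{j-1}+\sigma(\omega\chi_j-p_j+2\chi_j-1)-\chi_j\bigr)/32
\end{align*}
$3B$ times, and output $D(v_j)+\zeta_j$.

The first channel extracts the digits. By induction on $j$, the value $v_j$ is zero before iteration $j$, and from then on it equals
\[
w_j+\sum_{i>j}32^{j-i}w_i+32^j\tau .
\]
Indeed, the sum lies in $[0,15/31]$, so for small $|\tau|$ this value lies in $(w_j-\frac18,w_j+\frac58)$, where $D$ equals $w_j$.

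The second channel reassembles the digits. It does not depend on $\tau$ and always lies in $[0,15/31]$. From iteration $2J$ onward, $p_1=\omega^*$.

The third channel carries the derivative. Its ReLU has a negative argument for $j>1$ and a positive one for $j=1$. The update is therefore $\zeta_1\leftarrow(\omega-p_1)/32$, and $\zeta_j\leftarrow\zeta_{j-1}/32$ for $j>1$. From iteration $2J+j$ onward, $\zeta_j=32^{-j}\tau$. This proves \eqref{eq:unpack}.

All inputs and channel values exceed $-1$, so each linear term can be written as $\sigma(\cdot+1)-1$. The update and the output map are thus fixed ReLU networks with one hidden layer, and none of their ReLUs is evaluated at zero. At $\tau=0$, their activations are bounded multiples of $32^{-2B}$ and so have $O(B)$ bits. If their parameters are drawn uniformly from the finite set of values used above, this network is obtained with an absolute constant probability.
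\end{proof}

\end{document}
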